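\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ps}{\mathsf P_{\!*}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bpi}{\bm\pi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{Sharp tuning of the corrected Bayesian information criterion for stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The corrected Bayesian information criterion (CBIC) selects the number $k$ of communities in a network with $n$ nodes by subtracting $\lambda n\log k+\frac{k(k+1)}2\log n$ from the profile log-likelihood. We study which values of $\lambda$ make it consistent. For fixed $k$ and diverging degree, one superfluous community raises the log-likelihood by $\Ps^2+o_p(1)$ times the size of the largest community, where $\Ps\approx0.7632$ is the Parisi constant. For each $k\ge8$, the CBIC is consistent for all community proportions if and only if $\lambda\ge\Ps^2/\log(1+1/k)$. For equal proportions the critical value is $1$, and for any other proportions the default $\lambda=1$ selects a diverging number of communities. We also prove consistency over all candidates $1,\dots,n$ under conditions that allow bounded degree, or $k$ of order $n/\sqrt{\log n}$. No larger order of $k$ is possible for this criterion.

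\medskip
\noindent{\bf KEY WORDS:} Consistency; minimal penalty; Parisi formula; profile likelihood; stochastic block model.
\end{abstract}

\section{Introduction}

Social, biological and information networks are often summarized by dividing their nodes into groups with similar patterns of connection. The standard model for such a division is the stochastic block model (SBM) of \citet{HLL}. Each node $i\in[n]=\{1,\dots,n\}$ has a label $z_i^*\in[k]$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=\theta^*_{z_i^*z_j^*}$.

When $k$ is given, the labels can be estimated by profile likelihood \citep{BC,CWA}. Procedures for choosing $k$ include goodness-of-fit tests \citep{Lei,JKLW}, spectral inference \citep{Wu} and penalized likelihood \citep{WB,SYF}. For criteria that sum over the labels, \citet{CL} and \citet{CLM} showed that a penalty of order $k^3\log n$ suffices when the true $k$ is fixed and the degree diverges. Criteria evaluated at a single fitted assignment have been analyzed with penalties linear in $n$. For instance, those of \citet{CB} contain the term $n\log((k-1)!)$.

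\citet{HQYZ} introduced the corrected Bayesian information criterion (CBIC), which penalizes the profile log-likelihood by
\begin{equation}\label{eq:pen}
\pen(k)=\lambda n\log k+D_k\log n,\qquad D_k=k(k+1)/2 .
\end{equation}
Their main result (Theorem 4 and Corollary 5) requires $k=o((n/\log n)^{1/2})$ and degrees of larger order than $\log n$. It states that a given candidate $k'>k$ is rejected when
\begin{equation}\label{eq:old}
\lambda>\frac{\alpha\log k'}{\log k'-\log k},
\end{equation}
where $\alpha$ is an unidentified quantity bounded by $1-C/\log k'+o(1)$. At $k'=k+1$, this bound calls for $\lambda$ of order $k\log k$. The value they recommend, $\lambda=1$, is covered only under a further hypothesis on $\alpha$ (their Corollary 6).

We improve this result in two ways. First, we show that any $\lambda$ exceeding $kn_{\max}/n$ by a fixed factor suffices, where $n_{\max}$ is the size of the largest community. The guarantee holds for all candidates simultaneously. It covers bounded degrees, and in dense networks it covers $k$ up to the order $n/\sqrt{\log n}$. Second, we prove converses, which to our knowledge are the first for $\lambda>0$. For fixed $k$ and $k'=k+1$, the exact numerator in \eqref{eq:old} is $\Ps^2n_{\max}/n$, where $\Ps$ is the ground state energy of the Sherrington--Kirkpatrick model. This yields a necessary and sufficient condition on $\lambda$ for every $k\ge8$. We also show that $\lambda=1$ rejects every fixed wrong candidate if and only if the limiting community proportions are equal.

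The link between graph partitions and $\Ps$ was made rigorous by \citet{DMS} for extremal bisections, and \citet{JS} treated unbalanced cuts. The likelihood ratio is not a cut. It is a sum of squared standardized edge counts, maximized over splits of all proportions, and it includes the edges to the other communities. A main step below is to prove that neither an unequal split nor these additional edges improve on a bisection.

Section \ref{sec:cbic} sets out the notation. Section \ref{sec:lr} studies the log-likelihood ratio, and Section \ref{sec:cons} draws the consequences for the CBIC. Section \ref{sec:disc} discusses what remains open. The proofs are collected in the Appendix.

\section{Corrected BIC and the entropy of splitting}\label{sec:cbic}

We call the level sets of $z^*$ \emph{communities}, and those of a candidate assignment $z\in[k']^n$ \emph{classes}. Classes may be empty. The labels $z^*$ are deterministic, and the entries of $\theta^*$ lie in $(0,1)$. The community sizes are $n_a\ge1$, their extremes are $n_{\min}$ and $n_{\max}$, and $\bpi_n=(n_a/n)_{a\in[k]}$. Put
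\[
f(A|\theta,z)=\prod_{i<j}\theta_{z_iz_j}^{A_{ij}}(1-\theta_{z_iz_j})^{1-A_{ij}},\qquad
\cL(z)=\sup_\theta\log f(A|\theta,z),
\]
where $\theta$ ranges over symmetric matrices with entries in $[0,1]$. The criterion and the estimator are
\[
\ell(k')=\max_{z\in[k']^n}\cL(z)-\pen(k'),\qquad \hat k\in\arg\max_{1\le k'\le n}\ell(k').
\]
The CBIC is \emph{consistent} if $\PP(\hat k=k)\to1$.

Passing from $k$ to $k'>k$ costs $\lambda n\log(k'/k)$ in the first term of \eqref{eq:pen}. The serious competitors of $z^*$ are obtained by splitting communities, and there are $\prod_aq_a^{n_a}$ ways to split each community $a$ into $q_a$ classes. For a probability vector $\bpi$ and $k'\ge k$, we therefore define
\[
\cE_{k'}(\bpi)=\max\Big\{\sum_a\pi_a\log q_a:\ q_a\in\{1,2,\dots\},\ \sum_aq_a=k'\Big\},\qquad
\Lambda(\bpi)=\sup_{k'>k}\frac{\cE_{k'}(\bpi)}{\log(k'/k)} .
\]
Write $\pi_{\max}=\max_a\pi_a$ and $\cH(\bpi)=-\sum_a\pi_a\log\pi_a$. The definition and Jensen's inequality give
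\begin{gather}
\cE_k=0,\qquad \cE_{k+1}=\pi_{\max}\log2,\qquad 0\le\cE_{k'+1}-\cE_{k'}\le\pi_{\max}\log 2,\label{eq:E1}\\
\log\lfloor k'/k\rfloor\le\cE_{k'}\le\min\{k\pi_{\max}\log(k'/k),\ \log k'-\cH(\bpi),\ \log(k'-k+1)\}.\label{eq:E2}
\end{gather}
Consequently
\begin{equation}\label{eq:Lam}
\max\{1,\ k\pi_{\max}\log2\}\le\Lambda(\bpi)\le k\pi_{\max},
\end{equation}
and $\Lambda=1$ for equal proportions.

\section{Asymptotics of the profile log-likelihood ratio}\label{sec:lr}

The object of this section is
\[
L(z)=\cL(z)-\cL(z^*),\qquad L_{k'}=\max_{z\in[k']^n}L(z).
\]
For fixed $k$, it differs by $O_p(1)$ from the ratio $L_{k,k'}$ of \citet{HQYZ}. Note that $L_{k'}$ is nondecreasing in $k'$ and that $L_k\ge0$. We write w.h.p.\ for ``with probability tending to one''.

\subsection{All $k'$ simultaneously}

Let $d_H^2(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2$. We measure the separation of the communities by
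\[
\Delta=\min_{a\ne a'}\sum_{b=1}^k(n_b-1)\,d_H^2(\theta^*_{ab},\theta^*_{a'b}),
\]
with $\Delta=\infty$ if $k=1$. The following conditions involve a constant $C$.

\medskip
\noindent(A1) $\Delta\ge C(\log k+n_{\max}/n_{\min})$.

\noindent(A2) $\Delta\ge Ck$ or $n_{\max}\ge Ck^2$.

\begin{theorem}\label{th:all}
For each $\epsilon\in(0,1)$ there are $C,c>0$, depending only on $\epsilon$, with the following property. Under (A1) and (A2), with probability at least $1-5e^{-cn_{\max}}$,
\begin{align*}
L_{k'}&\le-c(k-k')n_{\min}\Delta&&\text{for all }k'<k,\\
L_k&\le\epsilon n_{\max},\\
L_{k'}&\le(1+\epsilon)n\cE_{k'}(\bpi_n)+C(D_{k'}-D_k)&&\text{for all }k'>k.
\end{align*}
\end{theorem}

Only the $D_{k'}-D_k$ additional parameters are charged in the last line, and each is charged a constant. This is what permits large $k$. The first line does not use the convexity claim in earlier underfitting arguments, which \citet{CLM} found to be false in general.

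\subsection{$k'=k+1$}

Exact constants are obtained in the usual regime with a fixed number of communities.

\medskip
\noindent(A3) The number $k$ is fixed, and $\bpi_n\to\bpi$ with all $\pi_a>0$. Moreover $\theta^*=\rho_n\tilde\theta$, where $\rho_n\le1$, $n\rho_n\to\infty$, and $\tilde\theta$ is a fixed matrix with distinct rows and entries in $(0,1)$.

\medskip
Under (A3) we have $\Delta\ge cn\rho_n$ for some $c>0$ and all large $n$. Hence (A1) and (A2) eventually hold for every $C$.

Let $G$ be an $N\times N$ GOE matrix: it is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. Put $H_N(\xi)=\xi^TG\xi/(2\sqrt N)$. The Parisi constant is
\[
\Ps=\lim_{N\to\infty}N^{-1}\,\E\max_{\sigma\in\{\pm1\}^N}H_N(\sigma).
\]
Its numerical value is about $0.7632$. Our arguments use only the bound $\Ps>0.7627$, proved in Lemma \ref{lem:num}.

\begin{theorem}\label{th:one}
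Under (A3), $L_{k+1}/n\to\Ps^2\,\pi_{\max}$ in probability.
\end{theorem}

The limit depends on neither the connection probabilities nor the density.

\subsection{General $k'>k$}

For each $k'$, the entropy in Theorem \ref{th:all} strictly exceeds the actual gain. The difference vanishes as $k'$ grows.

\begin{theorem}\label{th:many}
Suppose that (A3) holds.

(i) For each fixed $k'>k$ there is $c>0$ such that $L_{k'}/n\le\cE_{k'}(\bpi)-c$ w.h.p.

(ii) For each $\epsilon>0$ and every sufficiently large fixed $k'$, we have $L_{k'}/n\ge\log k'-\cH(\bpi)-\epsilon$ w.h.p.
\end{theorem}

\section{Consistency and inconsistency of the CBIC}\label{sec:cons}

We first let $k$, $\theta^*$, $z^*$ and $\lambda$ depend on $n$. One further condition keeps the penalty from overwhelming the signal.

\medskip
\noindent(A4) $kn_{\min}\Delta\ge C\pen(k)$.

\begin{theorem}\label{th:cons}
For each $\epsilon\in(0,1)$ there is $C$, depending only on $\epsilon$, such that the CBIC is consistent whenever (A2), (A4) and $\lambda\ge(1+\epsilon)\Lambda(\bpi_n)$ hold for all large $n$. In particular, $\lambda\ge(1+\epsilon)kn_{\max}/n$ is large enough.
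\end{theorem}

Suppose that the communities have comparable sizes and that $\lambda$ is bounded. Then (A4) asks that $\Delta$ exceed a constant multiple of $\log k+k^2(\log n)/n$. The signal condition of \citet{HQYZ} amounts to $\Delta/(k\log k)\to\infty$, which implies (A2) and (A4) in their range of $k$. For fixed $k$ and $\tilde\theta$, our conditions hold as soon as $n\rho_n$ exceeds a constant.

For an example with many communities, take equal sizes and $\theta^*_{ab}=1/2+\mathsf H_{ab}/4$, where $\mathsf H$ is a symmetric Hadamard matrix. Then $\Delta$ is of order $n$. For each $\lambda>1$, Theorem \ref{th:cons} applies whenever $k\le cn/\sqrt{\log n}$ with a small $c>0$. This order cannot be improved. Indeed $-\binom n2\log2\le\cL(z)\le0$ for all $z$, so $k\ge2n/\sqrt{\log n}$ forces $\ell(1)>\ell(k)$ for every graph.

We next turn to exact conditions on $\lambda$. Define
\[
\lambda_1(\bpi)=\frac{\Ps^2\,\pi_{\max}}{\log(1+1/k)},\qquad
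\lambda_2(\bpi)=\sup_{k'\ge k+2}\frac{\cE_{k'}(\bpi)}{\log(k'/k)} .
\]

\begin{theorem}\label{th:sharp}
Suppose that (A3) holds and that $\lambda\ge0$ is fixed.

(i) If $\lambda>\max\{\lambda_1(\bpi),\lambda_2(\bpi)\}$, the CBIC is consistent.

(ii) If $\lambda<\lambda_1(\bpi)$, then $\ell(k+1)>\ell(k)$ w.h.p.

(iii) Suppose that $\lambda<1$, or that $\lambda=1$ and $\bpi$ is not uniform. For every $K$ there is a fixed $k'$ such that $\ell(k')>\max_{m\le K}\ell(m)$ w.h.p. In particular, $\hat k\to\infty$ in probability.

(iv) If $\lambda=1$ and $\bpi$ is uniform, then $\ell(k')<\ell(k)$ w.h.p.\ for each fixed $k'\ne k$.
\end{theorem}

Thus the critical value of $\lambda$ is $1$ for uniform $\bpi$, by Theorem \ref{th:cons} and part (iii). It is $\lambda_1(\bpi)$ whenever $\lambda_1(\bpi)\ge\lambda_2(\bpi)$. Moderate imbalance is enough for part (ii): with $\bpi=(0.7,0.3)$ and $\lambda=1$, three communities are preferred to two. Taking the worst case over $\bpi$ gives the sharp form of \eqref{eq:old}.

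\begin{corollary}\label{cor:iff}
Fix $k\ge8$ and $\lambda\ge0$. The CBIC is consistent for every sequence of $k$-community models satisfying (A3) if and only if
\[
\lambda\ge\frac{\Ps^2}{\log(1+1/k)} .
\]
\end{corollary}

The critical value for equal sizes persists when $k$ grows. We state this for the planted partition model.

\begin{corollary}\label{cor:grow}
Let $\theta^*_{ab}=\rho_n(1+r\one\{a=b\})\le1/2$, with $r>0$ fixed. Suppose that $n_{\max}/n_{\min}\to1$, $k=o(n^{1/3})$ and $n\rho_n/(k\log(2k))\to\infty$. Then $\PP(\hat k=k)$ tends to $1$ for each fixed $\lambda>1$, and to $0$ for each fixed $\lambda<1$.
\end{corollary}

\section{Discussion}\label{sec:disc}

The term $n\log k$ in the CBIC is calibrated to communities of equal size. Otherwise the required multiplier is of order $k\pi_{\max}$, since a large community gains more from being split while the penalty stays the same.

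Some cases are not settled exactly. For $2\le k\le7$, the proof of Corollary \ref{cor:iff} places the worst-case critical value between $\Ps^2/\log(1+1/k)$ and $\log3/\log(1+2/k)$, which differ by less than $11\%$. For a nonuniform $\bpi$ with $\lambda_1<\lambda_2$, we know only that the critical value lies between $\max\{1,\lambda_1\}$ and $\lambda_2$. Theorem \ref{th:sharp}(iv) covers bounded ranges of candidates. We have not treated degree correction.

Finally, in practice the maximization over $z$ is replaced by an algorithm such as spectral clustering. Theorem \ref{th:cons} remains true for any algorithm that recovers the communities exactly w.h.p.\ when given the true $k$, whatever it returns for other candidates, because the proof compares every competitor with $z^*$. The converses concern the exact maximizer. They therefore do not conflict with the simulations of \citet{HQYZ}, where spectral clustering with $\lambda\le1$ performs well.

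\section{Appendix}

For $z\in[k']^n$, let $h:[k']\to[k]$ send each class to a community that is most represented in it, with an arbitrary choice for empty classes. Put $q_a=|h^{-1}(a)|$. Call node $i$ \emph{misplaced} if $h(z_i)\ne z_i^*$, and let $M(z)$ be the number of misplaced nodes. If $k=1$, then $M=0$ and we read $\Delta M$ as $0$. We write $\kl$ for the Bernoulli Kullback--Leibler divergence.

\subsection{Proofs for Theorem \ref{th:all}}

The first lemma combines the likelihood decomposition used by \citet{CWA} with a Hellinger affinity bound in the style of \citet{BarC}.

\begin{lemma}\label{lem:mom}
Let $0<\eta\le1/4$, $s=1-\eta$ and $J=(D_{k'}-D_k)_+$. For every $z\in[k']^n$, with $M=M(z)$,
\[
\E e^{sL(z)}\le(4/\eta)^{2J+\min(k^2,\,3kM)}\,e^{-\eta\Delta M/32}.
\]
\end{lemma}

\begin{proof}
Call community $a$ \emph{intact} if $q_a=1$ and no misplaced node has $z_i^*=a$ or $h(z_i)=a$. An intact community is a class of $z$. Let $k_0$ be the number of intact communities. At most $2M$ communities are involved with a misplaced node. They include those with $q_a=0$, of which there are at most $M$. Since $\sum_a(q_a-1)=k'-k$, at most $(k'-k)_++M$ communities have $q_a\ge2$. Hence $k-k_0\le(k'-k)_++3M$.

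A \emph{block} of $z$ is the set of node pairs joining two given classes, possibly equal. Call a nonempty block \emph{active} unless both classes are intact communities. As $J\ge k(k'-k)_+$, the number $D$ of active blocks satisfies
\[
D\le D_{k'}-D_{k_0}\le J+k(k-k_0)\le2J+\min(k^2,3kM).
\]

Let $\bar P$ be obtained by averaging $P$ over each block. Let $f$ and $\bar f$ be the probability mass functions of the edges in active blocks under $P$ and $\bar P$. The inactive blocks contribute equally to $\cL(z)$ and $\cL(z^*)$. On the remaining pairs, bound $\cL(z^*)$ below by using $\theta^*$. This gives
\[
L(z)\le\cK+\log(\bar f/f),\qquad \cK=\sum_{B\text{ active}}|B|\kl(\hat p_B,\bar p_B),
\]
where $\hat p_B$ and $\bar p_B$ are the averages of $A$ and $P$ over $B$. Under either $f$ or $\bar f$, the summands of $\cK$ are independent, and Theorem 1 of \citet{Hoe} gives
\begin{equation}\label{eq:tail}
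\PP\big(|B|\kl(\hat p_B,\bar p_B)\ge x\big)\le2e^{-x}.
\end{equation}
Put $t=s/(1-\eta/2)$, so that $1-t\ge\eta/2$. By integrating \eqref{eq:tail}, the mean of $e^{t\cK}$ under either law is at most $(2/(1-t))^D\le(4/\eta)^D$. Summing over edge configurations and applying H\"older's inequality,
\begin{align*}
\E e^{sL(z)}&\le\sum(e^{t\cK}\bar f)^{1-5\eta/4}(e^{t\cK}f)^{3\eta/4}\big((f\bar f)^{1/2}\big)^{\eta/2}\\
&\le(4/\eta)^D\Big(\sum(f\bar f)^{1/2}\Big)^{\eta/2}
\le(4/\eta)^D\exp\Big\{-\frac\eta4\sum_{i<j}d_H^2(P_{ij},\bar P_{ij})\Big\}.
\end{align*}
The last step uses that the affinity of two Bernoulli laws is $1-d_H^2/2$, and that $\bar P=P$ on inactive blocks.

Let $e_i=\sum_{j\ne i}d_H^2(P_{ij},\bar P_{ij})$. Suppose that $i$ and $i'$ share a class but not a community. Then $\bar P_{ij}=\bar P_{i'j}$ for $j\ne i,i'$, so the triangle inequality gives $\Delta\le2(e_i+e_{i'})$. Within a class, the nodes with $e_i<\Delta/4$ therefore belong to a single community. It follows that at least $M$ nodes have $e_i\ge\Delta/4$, and $\sum_{i<j}d_H^2(P_{ij},\bar P_{ij})\ge\Delta M/8$.
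\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
We choose $\eta$ small in terms of $\epsilon$, and then $C$ large in terms of $\eta$. Write $\cE_m=\cE_m(\bpi_n)$ and $\delta=e^{-\eta\Delta/64}$. By (A2),
\[
\min(k^2,3kM)\log(4/\eta)\le\eta n_{\max}+\eta\Delta M/64 .
\]
Lemma \ref{lem:mom} then gives
\begin{equation}\label{eq:Sig}
\E e^{sL_{k'}}\le(4/\eta)^{2J}e^{\eta n_{\max}}\,\Sigma,\qquad \Sigma=\sum_z\delta^{M(z)},
\end{equation}
where the sum takes one assignment from each orbit under permutations of the labels.

If $k=1$ or $k'\ge(2k)^{1/\eta}$, then $\cE_{k'}\ge s\log k'$ by \eqref{eq:E2}. Hence $\log\Sigma\le n\log k'\le n\cE_{k'}/s$.

Otherwise put $\zeta=\sqrt\delta$. By (A1),
\[
k'\delta\le\zeta\le\eta/k,\qquad k^2e^{n_{\max}}\zeta^{n_{\min}}\le\zeta^{n_{\min}/2}\le1/2 .
\]
After a permutation of the labels, $h$ is nondecreasing and so is determined by $q=(q_a)$. Summing over the label of each node gives $\Sigma\le\sum_q\prod_a(q_a+\zeta)^{n_a}$. Suppose that $q$ has $r$ zero entries; necessarily $r\ge(k-k')_+$. Replacing these zeros by ones and using \eqref{eq:E1},
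\[
\prod_a(q_a+\zeta)^{n_a}\le\zeta^{rn_{\min}}e^{\zeta n+n\cE_{k'+r}}
\le(e^{n_{\max}}\zeta^{n_{\min}})^r\,e^{\eta n_{\max}+n\cE_{k'\vee k}} .
\]
There are at most $k^rk^{k'-k+r}\le k^{2r}e^J$ such vectors $q$. Summing over $r$ yields
\[
\Sigma\le2\exp\{J+\eta n_{\max}+n\cE_{k'\vee k}-(k-k')_+\,\eta n_{\min}\Delta/256\}.
\]

In both cases, \eqref{eq:Sig} and Markov's inequality show that
\[
sL_{k'}\le\frac{n\cE_{k'\vee k}}s+\Big(1+2\log\frac4\eta\Big)J+|k'-k|+3\eta n_{\max}-\frac{(k-k')_+\,\eta n_{\min}\Delta}{256},
\]
except with probability $2e^{-\eta n_{\max}-|k'-k|}$. These probabilities sum over $k'$ to less than $5e^{-\eta n_{\max}}$. For $k'<k$, (A1) makes the positive terms at most half of the negative one. For $k'=k$, the bound is $3\eta n_{\max}$. For $k'>k$, use $k'-k\le J$ and $n_{\max}\le n\cE_{k'}/\log2$.
\end{proof}

\subsection{Reduction to a Gaussian problem}

In this subsection (A3) holds, $k'>k$ is fixed and $d_n=n\rho_n$. Let $W_{ij}=(A_{ij}-P_{ij})/\sqrt{P_{ij}(1-P_{ij})}$ for $i\ne j$, and $W_{ii}=0$. Since $|W_{ij}|=O(\rho_n^{-1/2})$, Bernstein's inequality and a union bound over $4^n$ pairs of sets show that w.h.p.
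\begin{equation}\label{eq:cut}
|\one_V^TW\one_{V'}|\le Cn^{3/2}\big(\sqrt{|V|/n}+d_n^{-1/2}\big)\qquad\text{for all }V,V'\subset[n].
\end{equation}
Let $\cR_\tau$ be the set of $z\in[k']^n$ such that $M(z)=0$ and each class has at least $\tau n$ nodes. Thus $\cR_0$ consists of all refinements of $z^*$. If $z$ has nonempty classes $V_u$, and $\Pi_z$ is the orthogonal projection onto the span of their indicators, put
\[
Q(z)=\frac14\|\Pi_zW\Pi_z\|_F^2=\frac14\sum_{u,v}\frac{(\one_{V_u}^TW\one_{V_v})^2}{|V_u||V_v|} .
\]

\begin{lemma}\label{lem:quad}
Fix a small $\tau>0$.

(a) For nonempty deterministic sets $\mathcal Z\subset[k']^n$, $\log\sum_{z\in\mathcal Z}e^{L(z)}\le\log|\mathcal Z|+o_p(n)$.

(b) $\max_{z\in\cR_\tau}|L(z)-Q(z)|=o_p(n)$.

(c) $L_{k'}\le\max\{\max_{\cR_\tau}Q,\ \log|\cR_0\setminus\cR_\tau|\}+o_p(n)$.
\end{lemma}

\begin{proof}
For (a), use $(\sum e^{L(z)})^s\le\sum e^{sL(z)}$, Lemma \ref{lem:mom} and Markov's inequality, and then let $\eta\downarrow0$.

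By Lemma \ref{lem:mom} with $\eta=1/4$ and a union bound, there is a constant $K$ such that w.h.p.\ $L(z)<0$ whenever $M(z)>Kn/d_n$. Consider any $z$ with $M(z)\le Kn/d_n$. For large $n$ its map $h$ is onto, since $M(z)<n_{\min}$. Moving each misplaced node $i$ to a class in $h^{-1}(z_i^*)$ gives some $\tilde z\in\cR_0$. A Hamming ball of radius $Kn/d_n$ has $e^{o(n)}$ points. So by (a), all $z$ with $\tilde z\notin\cR_\tau$ satisfy $L(z)\le\log|\cR_0\setminus\cR_\tau|+o_p(n)$.

Now suppose that $\tilde z\in\cR_\tau$, with classes $\tilde V_u$. Put $p_{uv}=\theta^*_{h(u)h(v)}$. On the event \eqref{eq:cut}, uniformly in $z$,
\[
\sum_{i\in V_u,\,j\in V_v,\,i\ne j}(A_{ij}-p_{uv})
=\sqrt{p_{uv}(1-p_{uv})}\,\big\{\one_{\tilde V_u}^TW\one_{\tilde V_v}+O(n^{3/2}d_n^{-1/2})\big\}.
\]
Indeed, replacing $p_{uv}$ by $P_{ij}$ costs $O(\rho_nn^2/d_n)=O(n)$. Replacing the classes of $z$ by those of $\tilde z$ costs a bounded number of sums of the form \eqref{eq:cut} with $|V|\le Kn/d_n$, each multiplied by $O(\sqrt{\rho_n})$. In particular, the block averages $\hat p_{uv}$ of $A$ under $z$ satisfy $\hat p_{uv}-p_{uv}=O(\rho_nd_n^{-1/2})$. Hence
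\[
\kl(\hat p_{uv},p_{uv})=(1+o(1))\frac{(\hat p_{uv}-p_{uv})^2}{2p_{uv}(1-p_{uv})} .
\]
Multiplying by the block sizes and summing gives, uniformly,
\[
\cL(z)-\log f(A|\theta^*,h\circ z)=Q(\tilde z)+o(n).
\]
By \eqref{eq:tail}, $\cL(z^*)=\log f(A|\theta^*,z^*)+O_p(1)$. This proves (b), where $h\circ z=z^*$. In general, $h\circ z$ is one of the $e^{o(n)}$ assignments $y$ within distance $Kn/d_n$ of $z^*$. Each ratio $f(A|\theta^*,y)/f(A|\theta^*,z^*)$ has mean one, so the largest of their logarithms is $o_p(n)$. This proves (c).
\end{proof}

The next lemma is Lindeberg's replacement argument, as used for spin glasses by \citet{Cha}.

\begin{lemma}\label{lem:univ}
Let $\mathcal C$ be a deterministic family of $e^{O(n)}$ matrices of size $n\times n$ with uniformly bounded entries, and put $T(W)=n^{-1/2}\max_{\Gamma\in\mathcal C}\tr(\Gamma W)$. Then $T(W)=\E T(G)+o_p(n)$, where $G$ is an $n\times n$ GOE matrix.
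\end{lemma}

\begin{proof}
Replacing the maximum by $\beta^{-1}\log\sum_\Gamma\exp\{\beta n^{-1/2}\tr(\Gamma W)\}$ costs $O(n/\beta)$. The third derivative of this function in one entry is $O(\beta^2n^{-3/2})$, and $\E|W_{ij}|^3=O(\rho_n^{-1/2})$. Exchanging the off-diagonal entries one at a time for Gaussian ones therefore changes its mean by $O(\beta^2nd_n^{-1/2})$. The diagonal of $G$ contributes $O(\sqrt n)$. With $\beta=d_n^{1/6}$ we get $\E T(W)=\E T(G)+o(n)$. The Efron--Stein inequality gives $\operatorname{Var}T(W)=O(n)$.
\end{proof}

\subsection{Proofs for Theorem \ref{th:one}}

We recall three results on spin glasses. Let $Z$ be standard normal, and let $g$ be a standard normal vector independent of $G$. Let $\gamma$ be a step function with values $0<\gamma_1<\dots<\gamma_r$ on the intervals of a partition $0=t_0<\dots<t_r=1$, and put $v_j=t_j-t_{j-1}$. For Lipschitz $\phi$, define $T_\gamma\phi=\phi_0$ by
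\begin{equation}\label{eq:rec}
\phi_r=\phi,\qquad \phi_{j-1}(x)=\gamma_j^{-1}\log\E\exp\{\gamma_j\phi_j(x+\sqrt{v_j}Z)\}.
\end{equation}

\medskip
\noindent\emph{Parisi formula} \citep{Tal,Pan13}. For $\omega\ge0$,
\begin{equation}\label{eq:parisi}
F(\omega):=\lim_N\frac1N\E\max_{\sigma\in\{\pm1\}^N}\{H_N(\sigma)+\omega g^T\sigma\}
=\inf_\gamma\Big\{\E(T_\gamma|\cdot|)(\omega Z)-\frac12\int_0^1t\gamma(t)\,dt\Big\}.
\end{equation}
This form follows from the formula at inverse temperature $\beta$ by letting $\beta\to\infty$, since $0\le\beta^{-1}\log(2\cosh\beta x)-|x|\le\beta^{-1}\log2$. See also \citet{AC}.

\medskip
\noindent\emph{Differentiability} \citep[Theorem 1]{Pan08}. Consider the Gaussian Hamiltonian on $\{\pm1\}^N$ with covariance $N(\beta_1^2R+\beta_2^2R^2)$, where $R=\sigma^T\sigma'/N$. Its limiting free energy is convex in $(\beta_1,\beta_2)$. For $\beta_2>0$, its partial derivatives are $\beta_p(1-\int t^p\,d\mu)$, $p=1,2$, for a probability measure $\mu=\mu_{\beta_1,\beta_2}$ on $[0,1]$.

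Along a circle centered at the origin, the derivative in the direction $(\beta_2,-\beta_1)$ is thus $\beta_1\beta_2\int(t^2-t)\,d\mu\le0$ for $\beta_1\ge0$. So the free energy at $(\beta_1,\beta_2)$ is at most that at $(0,(\beta_1^2+\beta_2^2)^{1/2})$. Taking $(\beta_1,\beta_2)=\beta(\omega,2^{-1/2})$ and $\beta\to\infty$ gives
\begin{equation}\label{eq:field}
F(\omega)\le\Ps\sqrt{1+2\omega^2}.
\end{equation}

\medskip
\noindent\emph{Guerra's bound} \citep{Gue,ASS}. Let $U$ be a set of vectors with $\|\xi\|^2=N$ and coordinates in a finite set $\mathcal V$. Put $\phi(x)=\max_{y\in\mathcal V}xy$. For every $\gamma$ and $x\in\mathbb R^N$,
\begin{equation}\label{eq:guerra}
\E\max_{\xi\in U}\{H_N(\xi)+x^T\xi\}\le\sum_{i}(T_\gamma\phi)(x_i)-\frac N2\int_0^1t\gamma(t)\,dt .
\end{equation}
Since our spins are not $\pm1$, we recall the argument. Take $\beta>\gamma_r$ and a Ruelle cascade with parameters $\gamma_j/\beta$. On its leaves $\alpha$, take independent Gaussian fields $Z_i(\alpha)$ and $Y(\alpha)$ with covariances $t$ and $Nt^2/2$, where $t=t_j$ for leaves that agree to depth $j$. The processes $H_N(\xi)+Y(\alpha)$ and $\sum_i\xi_iZ_i(\alpha)$ have equal variances. The covariance of the first exceeds that of the second by $N(\xi^T\xi'/N-t)^2/2$. After $x^T\xi$ is added to both, Gaussian interpolation shows that the first has the smaller expected log-partition function. Evaluating the cascade averages by the recursion \eqref{eq:rec} \citep[Theorem 2.9]{Pan13} gives \eqref{eq:guerra} with an error $\beta^{-1}\log|U|$, which vanishes as $\beta\to\infty$.

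\medskip
The following lemma shows that unequal splits give no advantage. For $1\le j<N$, let $U_{N,j}$ be the set of vectors $(\sigma-m\one)/\sqrt{1-m^2}$, where $\sigma\in\{\pm1\}^N$ has $j$ positive entries and $m=2j/N-1$. These vectors have sum $0$ and squared norm $N$.

\begin{lemma}\label{lem:bias}
For all $1\le j<N$ and $\omega>0$,
\[
\E\max_{\xi\in U_{N,j}}\{H_N(\xi)+\omega g^T\xi\}\le NF(\omega)\le N\Ps\sqrt{1+2\omega^2}.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $m\ge0$. The coordinates of $\xi$ are $\pm a-b$, where $b=m/\sqrt{1-m^2}$ and $a=\sqrt{1+b^2}$. Fix $\gamma$ and put $\nu=\int_0^1\gamma$. Let $\phi_0,\dots,\phi_r$ be the even functions that \eqref{eq:rec} produces from $\phi_r(x)=a|x|$, and put $\Phi(a,y)=\E\phi_0(y+\omega Z)$. Completing the square at each step of \eqref{eq:rec} shows that $T_\gamma$ maps $a|x|-bx$ to $\phi_0(x-b\nu)-bx+b^2\nu/2$. Since $\sum_i\xi_i=0$, we may apply \eqref{eq:guerra} with $x_i=y+b\nu+\omega g_i$ for any $y$. The expectation in the lemma is therefore at most $N\{\psi(b)-\frac12\int t\gamma\}$, where
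\[
\psi(b)=\min_y\big\{\Phi(\sqrt{1+b^2},y)-by-b^2\nu/2\big\}.
\]
We claim that $\psi$ is nonincreasing on $[0,\infty)$. Then $\psi(b)\le\Phi(1,0)$, and the lemma follows from \eqref{eq:parisi} and \eqref{eq:field}.

By Jensen's inequality, $\Phi(a,y)\ge a|y|$. Since $a>b$, the minimum is attained and $\psi$ is continuous. As $\Phi$ is even in $y$, we may choose a minimizer $y\ge0$. It satisfies $\partial_y\Phi=b$. Define a Markov chain as follows: $Y_0=y+\omega Z$, and given $Y_{i-1}=x$, the variable $Y_i$ has density $\exp\{\gamma_i(\phi_i(\cdot)-\phi_{i-1}(x))\}$ with respect to $N(x,v_i)$. Differentiating \eqref{eq:rec} shows that $\phi_i'(Y_i)$ and $\partial_a\phi_i(Y_i)$ are martingales. Gaussian integration by parts gives $\E(Y_i-Y_{i-1})=\gamma_iv_i\E\phi_i'(Y_i)$. Hence
\[
a\,\E\sgn Y_r=b,\qquad \partial_a\Phi=\E|Y_r|,\qquad \E Y_r=y+b\nu .
\]
Keeping $y$ fixed, we see that the upper right derivative of $\psi$ at $b$ is at most
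\[
\frac ba\,\partial_a\Phi-y-b\nu=-\operatorname{Cov}(\sgn Y_r,|Y_r|).
\]

It remains to show that this covariance is nonnegative. Put $Y_{-1}=y$ and $v_0=\omega^2$. The density of $(Y_0,\dots,Y_r)$ is $\exp(\sum_{i=0}^rY_{i-1}Y_i/v_i)$ times a product of even functions of single coordinates. Given the absolute values $x_i=|Y_i|$, the products of consecutive signs are independent. Therefore
\[
\E(\sgn Y_r\mid x_0,\dots,x_r)=\prod_{i=0}^r\tanh(x_{i-1}x_i/v_i),
\]
which is nondecreasing in each $x_i$. The density of $(x_0,\dots,x_r)$ is $\prod_i\cosh(x_{i-1}x_i/v_i)$ times functions of single coordinates. It is log-supermodular, because $\partial_x\partial_{x'}\log\cosh(xx')\ge0$ for $x,x'\ge0$. Under such a density, nondecreasing functions are nonnegatively correlated (the FKG inequality; see \citealp{KR}). Apply this to $x_r$ and the product above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
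Take $k'=k+1$ and $0<\tau<\min_a\pi_a/3$. A member of $\cR_0$ splits one community in two. Hence $\limsup_n n^{-1}\log|\cR_0\setminus\cR_\tau|$ tends to $0$ with $\tau$. By Lemma \ref{lem:quad}, it suffices to prove the following for each $a$: the maximum of $Q$ over those $z\in\cR_\tau$ that split community $a$ is $N\Ps^2+o_p(n)$, where $N=n_a$.

Such a split corresponds to a vector $\xi\in\bigcup_jU_{N,j}$, extended by zero outside the community, with entries bounded by $\tau^{-1/2}$. We have $\Pi_z=\Pi_{z^*}+\xi\xi^T/N$. Let $\one_b$ be the indicator of community $b$, and define $X(\xi)\in\mathbb R^{k+1}$ by
\[
X_0(\xi)=\frac{\xi^TW\xi}{2\sqrt N},\qquad X_b(\xi)=\frac{\xi^TW\one_b}{\sqrt{2n_b}}\quad(b\in[k]).
\]
Then $Q(z)=Q(z^*)+\|X(\xi)\|^2/N$ and $Q(z^*)=O_p(1)$. We must show that $\max_\xi\|X(\xi)\|/N\to\Ps$ in probability.

Fix a unit vector $w\in\mathbb R^{k+1}$ with $0<|w_0|<1$, and replace $W$ by a GOE matrix. Since $\xi$ is orthogonal to every $\one_b$, the processes $X_0,\dots,X_k$ become independent. The first is $H_N$, and each of the others has covariance $\xi^T\xi'/2$. So $w^TX(\xi)$ has the law of
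\[
|w_0|\{H_N(\xi)+\omega g^T\xi\},\qquad\text{where } w_0^2(1+2\omega^2)=1 .
\]
By Lemma \ref{lem:bias}, its expected maximum over each $U_{N,j}$ is at most $N\Ps$. By Gaussian concentration, maximizing also over $j$ adds $O(\sqrt{N\log N})$. Returning to $W$, Lemma \ref{lem:univ} gives $\max_\xi w^TX(\xi)\le N\Ps+o_p(n)$. Arbitrarily fine finite nets of such $w$ give the upper bound.

For the lower bound, let $\sigma$ maximize $H_N$ on $\{\pm1\}^N$. The law of $G$ is invariant under conjugation by diagonal sign matrices, so $\sigma$ is uniform up to a global sign. Its mean $m$ is thus $O_p(N^{-1/2})$. W.h.p.\ it defines a split in $\cR_\tau$, whose vector $\xi$ satisfies $\|\xi-\sigma\|=O_p(1)$. Since $\|G\|=O_p(\sqrt N)$, we get $H_N(\xi)=H_N(\sigma)+O_p(\sqrt N)$. By Gaussian concentration, $\E\max_\xi H_N(\xi)\ge N\Ps-o(n)$. Lemma \ref{lem:univ} now gives $\max_\xi X_0(\xi)\ge N\Ps-o_p(n)$.
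\end{proof}

\subsection{Proofs for Theorem \ref{th:many}}

\begin{proof}[Proof of part (i)]
Fix $0<\tau<\min_a\pi_a/k'$. Each surjection $h$ is compatible with $\prod_aq_a^{n_a}$ refinements. By Hoeffding's inequality, only an exponentially small fraction of them have a class smaller than $\tau n$. Thus, for some $c>0$ and all large $n$,
\[
\log|\cR_0|\le n\cE_{k'}(\bpi)+o(n),\qquad \log|\cR_0\setminus\cR_\tau|\le n(\cE_{k'}(\bpi)-c).
\]
By Lemma \ref{lem:quad}(c), it remains to bound $Q(z)$ at a maximizer $z$ of $Q$ on $\cR_\tau$. We show that many assignments are nearly as good as $z$.

Fix $W$ satisfying \eqref{eq:cut}, and fix $0<\delta<\tau/2$. Some two classes of $z$ lie in the same community. Move a uniformly chosen set of $\lfloor\delta n\rfloor$ nodes from the first to the second, obtaining $z'\in\cR_{\tau/2}$. The new class sizes are nonrandom. Since $W$ has zero diagonal, the mean of each new sum $\one_{V'_u}^TW\one_{V'_v}$ is the old sum plus a linear combination of old sums with coefficients $O(\delta)$. All old sums are $O(n^{3/2})$. By Jensen's inequality, the mean of $Q(z')$ is at least $Q(z)-C\delta n$, where $C$ does not depend on $\delta$. Enlarging $C$, we also have $0\le Q(z')\le Cn$. Hence $Q(z')\ge Q(z)-2C\delta n$ for at least a fraction $\delta$ of the choices, and there are at least $(\tau/\delta)^{\lfloor\delta n\rfloor}$ choices. Lemma \ref{lem:quad}(a,b) gives
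\[
Q(z)-2C\delta n+\delta n\log(\tau/\delta)\le n\cE_{k'}(\bpi)+o_p(n).
\]
Choose $\delta$ with $\log(\tau/\delta)>2C$.
\end{proof}

For part (ii) we use a second moment calculation over doubly stochastic matrices, as in \citet{AN}, and combine it with concentration, as in \citet{Fri}. Let $q$ be an odd prime, let $\chi$ be the Legendre symbol modulo $q$, and put $S_{uv}=\chi(u+v)$ for $u,v\in[q]$. This Paley matrix is symmetric, has entries in $\{0,\pm1\}$, and satisfies $S^2=qI-\one\one^T$. In particular, $\|S\|^2=q$ and $\|S\|_F^2=q(q-1)$. For $N$ divisible by $q$ and $z\in[q]^N$ with classes of equal size, define
\[
X(z)=\frac{q}{\sqrt2\,N\|S\|_F}\sum_{i,j}G_{ij}S_{z_iz_j}.
\]

\begin{lemma}\label{lem:paley}
For each $\epsilon\in(0,1)$ and all sufficiently large primes $q$,
\[
\liminf_{N}N^{-1/2}\,\E\max_zX(z)\ge\sqrt{2(\log q-2\epsilon)}.
\]
\end{lemma}

\begin{proof}
Put $l=\log q$ and $\kappa=l-\epsilon$. Each $X(z)$ is standard normal. For two assignments, the matrix $R_{uv}=(q/N)\,|\{i:z_i=u,\ z_i'=v\}|$ is doubly stochastic, and the correlation of $X(z)$ and $X(z')$ is $\varrho=\tr(SRSR^T)/(q(q-1))$. There are polynomially many possible $R$. By Stirling's formula, the fraction of pairs with a given $R$ is $e^{-NI(R)+o(N)}$, where $I(R)=q^{-1}\sum_{u,v}R_{uv}\log(qR_{uv})$. We claim that for large $q$ and every $R$,
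\begin{equation}\label{eq:ent}
\frac{2\kappa\varrho_+}{1+\varrho_+}\le I(R)+2l^{-2}.
\end{equation}

Assume this for now, and let $\mathcal N$ count the $z$ with $X(z)\ge\sqrt{2\kappa N}$. Each $z$ is counted with probability $e^{-\kappa N+o(N)}$. The tail bound for $X(z)+X(z')$ shows that a pair is counted with probability at most $e^{-2\kappa N/(1+\varrho_+)}$. Hence
\[
\PP(\mathcal N>0)\ge(\E\mathcal N)^2/\E\mathcal N^2\ge e^{-2Nl^{-2}-o(N)}.
\]
On the other hand, $\PP(\max X\ge\E\max X+t)\le e^{-t^2/2}$. So the lower limit in the lemma is at least $\sqrt{2\kappa}-2/l$, which suffices for large $q$.

To prove \eqref{eq:ent}, define $w\in[0,1]$ by $w^2=(1-1/q)\varrho_+$, and put $\varphi(w)=2w^2/(1+w^2)$. The left side of \eqref{eq:ent} is at most $\kappa\varphi(w)+2l/q$. It is therefore enough to show that $I(R)\ge\kappa\varphi(w)-l^{-2}$.

Draw $(u,v)$ with probability $R_{uv}/q$ and let $Y=R_{uv}$, so that $I(R)=\E\log(qY)$. Put $\delta=l^{-12}$ and $b=\PP(Y>\delta)$. For any matrices $R_1,R_2$,
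\[
|\tr(SR_1SR_2^T)|\le q\|R_1\|_F\|R_2\|_F .
\]
This gives $w^2\le\E Y$. Now write $R=R_1+R_2$, where $R_1$ keeps the entries larger than $\delta$. Then $\|R_1\|_F^2\le q$ and $\|R_2\|_F^2\le q\delta$. Also $|\tr(SR_1SR_1^T)|\le q^2b^2$, since $|S_{uv}|\le1$ and the entries of $R_1$ sum to $qb$. Thus $w^2\le b^2+3\sqrt\delta$, and so
\[
b\ge w-2l^{-3}.
\]
Put $a=24\log l$. By concavity, $\log x\ge-a(1-x)$ on $[\delta,1]$. Using this on $\{Y>\delta\}$ and the log-sum inequality on $\{Y\le\delta\}$, we obtain
\[
I(R)\ge bl-a\min(b,1-w^2)+(1-b)\log(1-b).
\]

If $w\le1/4$, use $(1-b)\log(1-b)\ge-b$. For large $q$,
\[
I(R)\ge bl/2\ge wl/2-l^{-2}\ge2w^2l-l^{-2}\ge\kappa\varphi(w)-l^{-2}.
\]
If $w>1/4$, put $y=1-w$. We have $1-w^2\le2y$, $1-b\le y+2l^{-3}$, and $x\log x\ge-x\log l-1/l$ for $x\ge0$. Hence $I(R)\ge wl-3ay-o(1)$, uniformly as $q\to\infty$. Moreover $\varphi(w)=w-wy^2/(1+w^2)$, so $1/9\le\varphi(w)\le w-y^2/5$. Therefore
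\[
I(R)-\kappa\varphi(w)\ge\frac{ly^2}5-3ay+\frac\epsilon9-o(1)\ge\frac\epsilon9-\frac{12a^2}l-o(1),
\]
which is positive for large $q$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $q_a$ be the largest prime not exceeding $\pi_ak'$. Then $\sum_aq_a\le k'$. By the prime number theorem, $\sum_a\pi_a\log q_a\ge\log k'-\cH(\bpi)-\epsilon$ for large $k'$.

In community $a$, set aside fewer than $q_a$ nodes so that the remaining number $N$ is divisible by $q_a$. On these $N$ nodes, define $X$ with $W$ in place of $G$. By Lemmas \ref{lem:univ} and \ref{lem:paley}, some partition into $q_a$ equal classes has $X^2/2\ge n_a(\log q_a-2\epsilon)-o_p(n)$. By the Cauchy--Schwarz inequality,
\[
\frac{X^2}2\le\frac14\sum_{u,v\in[q_a]}\frac{(\one_{V_u}^TW\one_{V_v})^2}{(N/q_a)^2}.
\]
The right side is the part of $Q$ that comes from within community $a$. By \eqref{eq:cut}, returning the nodes that were set aside changes it by $o_p(n)$. Doing this in every community gives a refinement $z$ with classes of linear size and
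\[
Q(z)\ge n(\log k'-\cH(\bpi)-3\epsilon)-o_p(n).
\]
Apply Lemma \ref{lem:quad}(b) with $\sum_aq_a$ classes, and use $L_{k'}\ge L(z)$. As $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{th:cons}}

If $k\ge2$, then (A4) and \eqref{eq:Lam} give $\Delta\ge C\log k$ and $\Delta\ge C(\log2)^2n_{\max}/n_{\min}$. So Theorem \ref{th:all} applies when $C$ is large, as it also does when $k=1$. For $k\ge2$ we have $\Delta\le2n$, and (A4) gives $k^2\log n=O(n^2)$. Thus $n_{\max}\ge n/k\to\infty$, and the event of Theorem \ref{th:all} holds w.h.p.

Since $L_k\ge0$, it suffices to show that on this event $L_{k'}<\pen(k')-\pen(k)$ for all $k'\ne k$. For $k'>k$, this follows from the definition of $\Lambda$ once $\log n>C$. For $k'<k$, convexity gives $\log(k/k')\le\frac{k-k'}{k-1}\log k$, and $D_k-D_{k'}\le(k-k')k$. Hence, for $C>2/c$,
\[
\pen(k)-\pen(k')\le\frac{2(k-k')}k\pen(k)\le\frac2C(k-k')n_{\min}\Delta<-L_{k'} .
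\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

For fixed $m$,
\[
n^{-1}\{\ell(m)-\cL(z^*)\}=L_m/n-\lambda\log m+o(1).
\]
By Theorem \ref{th:all}, $L_k=o_p(n)$ and $L_m/n\to-\infty$ in probability for $m<k$. Candidates below $k$ can therefore be ignored. By Theorem \ref{th:one},
\[
n^{-1}\{\ell(k+1)-\ell(k)\}\to(\lambda_1-\lambda)\log(1+1/k)
\]
in probability. This proves (ii), and it rules out $k+1$ in (i).

For the other candidates in (i), note that $\cE_{k'}(\bpi_n)\le\cE_{k'}(\bpi)\max_an_a/(n\pi_a)$. Take $\epsilon$ with $(1+\epsilon)\lambda_2<\lambda$. Theorem \ref{th:all} then rejects all $k'\ge k+2$ simultaneously.

For (iii), first let $\lambda<1$. The quantities $L_m/n-\lambda\log m$ with $m\le K$ are w.h.p.\ bounded above by a constant. By Theorem \ref{th:many}(ii), for large $k'$ the corresponding quantity is w.h.p.\ at least $(1-\lambda)\log k'-\cH(\bpi)-1$, which can be made arbitrarily large. Now let $\lambda=1$ and let $\bpi$ be nonuniform, so that $\cH(\bpi)<\log k$. By Theorem \ref{th:many}(i) and \eqref{eq:E2}, there is $c>0$ such that w.h.p.\ $L_m/n-\log m\le-\cH(\bpi)-c$ for all $m\le K$. Apply Theorem \ref{th:many}(ii) with $\epsilon=c/2$.

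For (iv), combine Theorem \ref{th:many}(i) with $\cE_{k'}(\bpi)\le\log(k'/k)$. \qed

\subsection{Proofs for Corollary \ref{cor:iff}}

We need a rigorous lower bound on $\Ps$. It comes from inserting an explicit martingale into the control form of the Parisi formula. Martingales with the same variance constraint appear in \citet{EMS}.

\begin{lemma}\label{lem:num}
$\displaystyle\Ps\ge\int_0^1\sqrt{\cos(\pi t/2)}\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}>0.7627$.
\end{lemma}

\begin{proof}
Let $B$ be a standard Brownian motion. For every progressively measurable process $m$ with $|m_t|\le1$, the control representation \citep{AC} gives
\[
(T_\gamma|\cdot|)(0)\ge\E\Big|B_1+\int_0^1\gamma(t)m_t\,dt\Big|-\frac12\int_0^1\gamma(t)\,\E m_t^2\,dt .
\]
If $m$ is a martingale, the bound $|x|\ge m_1x$ shows that the right side is at least $\E m_1B_1+\frac12\int\gamma(t)\E m_t^2\,dt$. If also $\E m_t^2=t$ for all $t$, then \eqref{eq:parisi} gives $\Ps\ge\E m_1B_1$.

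Put $v(t)=\sin(\pi t/2)$, $Y=\int_0^1\sqrt{v'(t)}\,dB_t$ and $m_t=\E(\sgn Y\mid B_s,\ s\le t)$. Then $\E m_t^2$ is the mean product of the signs of two standard normal variables with correlation $v(t)$. It equals $(2/\pi)\arcsin v(t)=t$. Finally, $\E m_1B_1=\sqrt{2/\pi}\int_0^1\sqrt{v'(t)}\,dt$, which is the stated integral.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Let $\lambda^*=\Ps^2/\log(1+1/k)$. If $\lambda<\lambda^*$, choose $\pi_{\max}$ close to one and apply Theorem \ref{th:sharp}(ii).

Now let $\lambda\ge\lambda^*$. Since $\pi_{\max}<1$, we have $\lambda>\lambda_1(\bpi)$. The function $x/((1+x)\log(1+x))$ decreases on $(0,\infty)$, so $\log(1+ax)/\log(1+x)$ decreases in $x$ for each $a>1$. Using the last bound in \eqref{eq:E2}, and this monotonicity first with $a=k$ and then with $a=2$,
\[
\lambda_2(\bpi)\le\sup_{j\ge2}\frac{\log(1+j)}{\log(1+j/k)}=\frac{\log3}{\log(1+2/k)}
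\le\frac{\log3\,\log(9/8)}{\log(5/4)}\cdot\frac1{\log(1+1/k)} .
\]
The first factor on the right is less than $0.58$, whereas $\Ps^2>0.5817$ by Lemma \ref{lem:num}. So $\lambda>\lambda_2(\bpi)$, and Theorem \ref{th:sharp}(i) applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:grow}}

Here $\Delta\ge2(n_{\min}-1)\rho_n(\sqrt{1+r}-1)^2$, so (A1), (A2) and (A4) eventually hold for every $C$. Also $\Lambda(\bpi_n)\to1$. The case $\lambda>1$ follows from Theorem \ref{th:cons}.

Let $\lambda<1$. Fix $q$ so large that $(1-\lambda)\log q>2$ and that Theorem \ref{th:many}(ii) holds with one community, $k'=q$ and $\epsilon=1/2$. Let $L^{(a)}\ge0$ be the statistic $L_q$ of the subgraph induced by community $a$. The expected degrees of these subgraphs diverge uniformly, and Theorem \ref{th:many} applies along any sequence of them. Hence
\[
\max_a\PP\big(L^{(a)}<n_a(\log q-1/2)\big)\to0 .
\]
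Splitting communities cannot lower the fitted likelihood of the edges between them, so $L_{qk}\ge\sum_aL^{(a)}$. Markov's inequality, applied to the total size of the exceptional communities, gives $L_{qk}\ge n(\log q-1)$ w.h.p. By Theorem \ref{th:all}, $L_k\le n/2$ w.h.p., and $D_{qk}\log n=o(n)$. Therefore $\ell(qk)>\ell(k)$ w.h.p. \qed

\end{document}
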